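# A short proof of the guarantees for robust subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering groups points lying near a union of subspaces by regressing each point on the others. Soltanolkotabi, Elhamifar and Candès [*Ann. Statist.* **42** (2014) 669–699] proved that, at a constant noise level, a LASSO with a data-driven penalty selects no point from a wrong subspace and many points from the right one. This paper gives a short proof of both statements under the original hypotheses. The only random matrix input is the textbook bound on extreme singular values. The argument needs neither the geometry of random polytopes nor a sharp estimate of the data-driven penalty. It also excludes false discoveries simultaneously for all penalties above an explicit threshold.

## 1. Introduction

### 1.1. Motivation

High-dimensional data often concentrate near several low-dimensional subspaces, and one would like to know which points belong together. Elhamifar and Vidal [4] proposed to write each point as a sparse combination of the others and to link it to the points that appear. Soltanolkotabi and Candès [7] analyzed this method for noiseless random samples. Soltanolkotabi, Elhamifar and Candès [8] then showed that a two-step version tolerates noise whose size is a constant fraction of the signal.

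The purpose of this paper is to prove the main results of [8], Theorems 3.1 and 3.2 there, by a simpler route. We recall the setting, explain the ideas and state the theorems. The Appendix contains the complete proofs.

### 1.2. Problem formulation and model

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Let $S_1,\dots,S_L$ be fixed subspaces of $\mathbb R^n$. Each index $j\in\{1,\dots,N\}$ is attached to one of them, and we observe
$$y_j=x_j+z_j .$$
Here $x_j$ is uniform on the unit sphere of its subspace, $z_j$ has i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, and all these vectors are independent. In matrix form, $Y=X+Z$.

If $U$ and $U'$ are orthonormal bases of subspaces $S$ and $S'$ of dimensions $d$ and $d'$, the *affinity* of the pair is
$$\operatorname{aff}(S,S')=\frac{\|U^TU'\|_F}{\sqrt{d\wedge d'}} .$$

The results concern one column $i$, which is fixed from now on. Let $S$ be its subspace, $d=\dim S$, $I$ the set of indices attached to $S$, and $J=I\setminus\{i\}$. We put $m=|I|$ and call $\rho=m/d$ the *sampling density*. The components of a vector $v$ in $S$ and $S^\perp$ are written $v^\parallel$ and $v^\perp$.

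### 1.3. What makes the analysis hard?

There are two obstacles. The first is that the regressors are noisy. A coefficient vector $\beta$ carries the error $Z\beta$, and the triangle inequality bounds this only by about $\sigma\|\beta\|_1$. That can be of order $\sigma\sqrt d$, which is too large when $\sigma$ is a constant.

The second is that the penalty is computed from the whole data set. Even a regression confined to the right cluster therefore depends on the points that we wish to exclude.

## 2. The two-step procedure: Methods and concepts

### 2.1. The procedure

The algorithm of [8] first computes
$$t=\min\{\|\beta\|_1:\ \|y_i-Y\beta\|\le2\sigma,\ \beta_i=0\}.\tag{2.1}$$
It then sets $\lambda=f(t)$, for a given positive function $f$, and returns a solution $\hat\beta$ of
$$\min_{\beta:\ \beta_i=0}\ \tfrac12\|y_i-Y\beta\|^2+\lambda\|\beta\|_1 .\tag{2.2}$$
An index $j$ with $\hat\beta_j\ne0$ is a *true discovery* if $j\in I$ and a *false discovery* otherwise.

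### 2.2. The dual certificate

For $\lambda>0$, let $\beta_\lambda$ minimize the objective in (2.2) among vectors supported on $J$, and put
$$v_\lambda=(y_i-Y\beta_\lambda)/\lambda .$$
By strict convexity of the squared norm, all solutions of a LASSO problem have the same residual, so $v_\lambda$ is well defined. The optimality conditions are
$$\|Y_J^Tv_\lambda\|_\infty\le1,\qquad \langle Y\beta_\lambda,v_\lambda\rangle=\|\beta_\lambda\|_1,\tag{2.3}$$
where $Y_J$ consists of the columns indexed by $J$.

Suppose that
$$|\langle y_j,v_\lambda\rangle|<1\qquad\text{for all } j\notin I.\tag{2.4}$$
Then $\beta_\lambda$ satisfies the optimality conditions of the full problem (2.2), so every solution of (2.2) has residual $\lambda v_\lambda$. A nonzero $j$th coefficient requires $|\langle y_j,v_\lambda\rangle|=1$. Hence (2.4) rules out false discoveries.

### 2.3. Three ideas

*Least squares is enough.* To get (2.4), we only need $\|v_\lambda^\parallel\|\lesssim\sqrt d$ and $\|v_\lambda\|\lesssim\sqrt{d\log N}$. We can therefore represent a unit vector of $S$ by its coefficients of least $\ell_2$ norm, rather than least $\ell_1$ norm. These coefficients have $\ell_1$ norm at most $2\sqrt d$, and they are so spread out that they pick up very little noise. This one observation controls $t$, $\|\beta_\lambda\|_1$ and $\|v_\lambda^\parallel\|$.

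*The path of certificates has a small net.* The squared distance between two certificates is at most the difference of their squared norms. The relevant part of the path is thus covered by $N$ small balls. A union bound then treats all penalties at once, and the way $\lambda$ depends on the data becomes irrelevant.

*True discoveries depend only on the product $\lambda t$.* Pairing the LASSO residual with a solution of (2.1) shows that the residual has norm at most $\sqrt{\lambda t}+2\sigma$. Small sets of columns from one cluster are nearly orthonormal, so a residual of norm noticeably below one requires many columns. No estimate of $t$ enters this step.

## 3. Theoretical results

Fix any $\alpha_0\in(0,1)$, for instance the value $1/4$ recommended in [8]. The positive constants $\sigma^\star,c_0,\kappa_0,\rho^\star,c_1,\gamma$ below depend only on this choice. The hypotheses are those of [8].

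- *Noise and dimension.* $\sigma<\sigma^\star$ and $d<c_0\,n/(\log N)^2$.
- *Affinity condition.* $\operatorname{aff}(S,S')\le\kappa_0/\log N$ for each of the other subspaces $S'$.
- *Sampling condition.* $\rho\ge\rho^\star$.

### 3.1. Main results

**Theorem 3.1 (No false discoveries).** *Under these hypotheses, the following holds with probability at least*
$$1-2e^{-\gamma n}-6e^{-\gamma d}-3/N^2 .\tag{3.1}$$
*We have $0<t\le3\sqrt d$, and for every positive $\lambda\ge\sigma/(5\sqrt d)$, no solution of (2.2) has a false discovery. In particular, the two-step procedure makes no false discovery if $f(t)\ge0.707\,\sigma/t$.*

**Theorem 3.2 (Many true discoveries).** *Suppose in addition that $0.707\,\sigma/t\le f(t)\le\alpha_0/t$. Then, on the same event, every output of the two-step procedure has at least*
$$s=\Big\lceil\frac{c_1d}{\log\rho}\Big\rceil\tag{3.2}$$
*true discoveries.*

These statements contain Theorems 3.1 and 3.2 of [8], where the failure probability is $2e^{-\gamma_1n}+6e^{-\gamma_2d}+e^{-\sqrt{md}}+23/N^2$. For very dense samples, [8] replaces $\rho$ by $\rho\wedge e^{d/2}$. That version follows too, since we take $c_1\le1/2$ and so $s\ge1\ge c_1d/\log e^{d/2}$. Section A.7 covers the variant in which the observations are scaled to unit norm.

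The proof gives $\sigma^\star=(1-\sqrt{\alpha_0})/10$. The range of $\alpha_0$ cannot be extended beyond one. To see this, let $\alpha_0>1$, fix $d$ and a small $\sigma>0$ with $(1+2\sigma)^2<\alpha_0$, take a single subspace, and let $n=N\to\infty$. If $x_j$ is the nearest neighbor of $x_i$, then $\|y_i-y_j\|\to\sqrt2\,\sigma$ in probability. With probability tending to one, we thus have $t\le1$, and all columns have norm at most $1+2\sigma$. The penalty $\alpha_0/t$ then exceeds every $|\langle y_k,y_i\rangle|$, and $\hat\beta=0$.

## 4. Comparisons with other works

We consider three questions in turn.

- *What is borrowed?* Certifying a support through a restricted problem is standard for the LASSO [11]. Its combination with rotation invariance and the affinity comes from [7]. Splitting the residual along $S$ and $S^\perp$ follows [8, 13], and restricted isometries also appear in the analysis of [8]. The decomposition into blocks in Lemma A.2 is the one in [2]. A relation between the inradius of the data and its smallest singular value is noted in [14]. The certificate $v_\lambda$ is the projection of $y_i/\lambda$ onto a polyhedron [9], and [12] compares such projections at different penalties in order to screen variables. Lemma A.3 is an elementary inequality of the same kind.

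- *What is removed?* The proof in the supplement to [8], which we summarize from memory and do not use, bounds $t$ above and below by multiples of $\sqrt{d/\log\rho}$. It relies on the sharp inradius estimate for random polytopes [1, 5], and it reaches the residual through auxiliary optimization problems. Here the inradius estimate, the matching lower bound on $t$ and the auxiliary problems are all dispensed with. Theorem 3.2 takes a few lines and requires no further probabilistic estimate.

- *Do other results imply these theorems?* We know of none that does. Wang and Xu [13] treat more general data, but in the present model their noise tolerance is of order $n^{1/4}/\sqrt d$ up to logarithms. This excludes constant noise when $d$ is much larger than $\sqrt n$. The paper [3] proves approximate support recovery for a constrained program, [6] studies a thresholding algorithm, and [15] builds on [8] to study a reweighted procedure.

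## 5. Discussion and open problems

The guarantees of [8] follow from singular value bounds, the optimality conditions of the LASSO and symmetry. The argument leaves some questions untouched.

- Without noise, [7] allows an affinity larger by a factor $\sqrt{\log\rho}$. This gain is not part of the theorems of [8], and least-squares coefficients do not capture it. Does it have an equally short proof?
- Our constants are far from those suggested by the experiments in [8]. It would be useful to know their true size.
- As in [8], the results concern the regression step. They do not show that each cluster is connected in the resulting graph.

## Appendix: Proofs

Put $\delta=(1-\sqrt{\alpha_0})/2$ and $\sigma^\star=\delta/5$, so that $\delta\le1/2$ and $\sigma\le1/10$. The remaining constants are chosen in the following order: first $\gamma$ and $c_1$, then the constant $C$ of Lemma A.2, and finally $\rho^\star$ large and $c_0,\kappa_0$ small. We always have $1\le\log\rho\le\log N$. Call $\lambda$ *admissible* if $\lambda>0$ and $\sigma/\lambda\le5\sqrt d$.

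### A.1. Singular values

We use the following standard result [10, Corollary 5.35 and Theorems 5.39 and 5.58].

**Fact.** *There are absolute constants $K\ge1$ and $c>0$ with the following property. Let $G$ be a $p\times q$ random matrix of one of these types:*

1. *its entries are independent standard Gaussians;*
2. *$p\ge q$, and its rows are independent and uniform on the sphere of radius $\sqrt q$;*
3. *$p\ge q$, and its columns are independent and uniform on the sphere of radius $\sqrt p$.*

*Then for each $a\ge0$, with probability at least $1-2e^{-ca^2p}$, all unit vectors $w$ obey*
$$\big|\,\|Gw\|/\sqrt p-1\,\big|\le K\sqrt{q/p}+a .$$
*For type 1, $K$ may be replaced by $1$.*

We always take $a=\delta/2$. With $\gamma=c\delta^2/8$, the failure probability is at most $2e^{-2\gamma p}$.

**Lemma A.1.** *The event $\mathcal E$ that (a)–(c) below hold has probability at least $1-2e^{-\gamma n}-6e^{-\gamma d}$.*

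(a) *$\|z_j\|\le(1+\delta)\sigma$ for all $j$.*

(b) *$\|Z_J\|\le(1+\delta)\sigma(1+\sqrt{m/n})$, and $\|X_J^Tu\|\ge(1-\delta)\sqrt\rho\,\|u\|$ for all $u\in S$.*

(c) *For all $w$ supported on at most $s$ indices of $I$, with $s$ as in (3.2),*
$$(1-\delta)\|w\|\le\|Xw\|\le(1+\delta)\|w\|,\qquad\|Zw\|\le(1+\delta)\sigma\|w\| .$$

*Proof.* Apply the Fact for type 1 to each $z_j$ and to $Z_J$, suitably scaled. Since $n>(\log N)^2/c_0$, this gives (a) and the first half of (b), except with probability $2(N+1)e^{-2\gamma n}\le2e^{-\gamma n}$.

In an orthonormal basis of $S$, the matrix $\sqrt d\,X_J^T$ is of type 2. Except with probability $2e^{-2\gamma(m-1)}\le2e^{-\gamma d}$, all unit vectors $u\in S$ therefore obey
$$\|X_J^Tu\|\ge(1-\delta/2)\sqrt{\rho-1}-K\ge(1-\delta)\sqrt\rho .$$

If $s=1$, then (c) follows from (a). Otherwise $s\le2c_1d/\log\rho$. For $c_1$ small enough, we then have $K\sqrt{s/d}\le\delta/2$ and
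$$\log\binom ms\le s\log\frac{em}s\le\frac{2c_1d}{\log\rho}\,\log\frac{e\rho\log\rho}{c_1}\le2c_1\Big(3+\log\frac1{c_1}\Big)d\le\gamma d .$$
For each set of $s$ indices in $I$, apply the Fact to the corresponding columns of $X$ (type 3) and of $Z$ (type 1). By a union bound, (c) fails with probability at most $e^{\gamma d}\cdot4e^{-2\gamma d}=4e^{-\gamma d}$. ∎

On $\mathcal E$, all columns obey $\|y_j\|\le2$, and every $w$ as in (c) obeys
$$\tfrac13\|w\|\le\big(1-\delta-\tfrac32\sigma\big)\|w\|\le\|Yw\|\le2\|w\| .\tag{A.1}$$

### A.2. The size of the certificate

The next lemma is deterministic. It uses (a)–(c) only for the columns in $I$.

**Lemma A.2.** *On $\mathcal E$, we have $0<t\le3\sqrt d$, and for every admissible $\lambda$,*
$$\|v_\lambda^\parallel\|\le C\sqrt d,\qquad\|v_\lambda\|\le C\sqrt{d\log\rho},\tag{A.2}$$
*where $C$ depends only on $c_1$.*

*Proof.* Let $\varepsilon=3(\rho^{-1/2}+\sqrt{d/n})$. For $\rho^\star$ large and $c_0$ small, $\varepsilon\le\varepsilon\sqrt{\log\rho}\le1/3$.

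For $u\in S$, let $b(u)$ be the vector of least Euclidean norm that is supported on $J$ and solves $Xb=u$. By (b), it exists and $\|b(u)\|\le2\|u\|/\sqrt\rho$. The Cauchy–Schwarz inequality and the bound on $\|Z_J\|$ give
$$\|b(u)\|_1\le2\sqrt d\,\|u\|,\qquad\|u-Yb(u)\|=\|Zb(u)\|\le\varepsilon\sigma\|u\| .\tag{A.3}$$

*The first step of the procedure.* Since $\|x_i\|\le3/2$ by (c), we have $\|b(x_i)\|_1\le3\sqrt d$ and
$$\|y_i-Yb(x_i)\|\le\|z_i\|+\tfrac32\varepsilon\sigma\le2\sigma .$$
Thus $t\le3\sqrt d$. Also $t>0$, because $\|y_i\|\ge1/3>2\sigma$.

*The component in $S^\perp$.* Write $v=v_\lambda$ and $w=e_i-\beta_\lambda$, where $e_i$ is the $i$th coordinate vector, so that $Yw=\lambda v$. Comparing the objective at $\beta_\lambda$ with its values at $0$ and at $b(x_i)$ yields
$$\|Yw\|\le\|y_i\|\le2,\qquad\|w\|_1\le1+3\sqrt d+2\sigma^2/\lambda\le5\sqrt d .$$

Split $w=w^0+w^1+\cdots$, where $w^0$ holds the $s$ entries of largest magnitude, $w^1$ the next $s$, and so on. For $k\ge1$, the entries of $w^k$ are at most $\|w^{k-1}\|_1/s$ in magnitude. Hence
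$$T:=\sum_{k\ge1}\|w^k\|\le\frac{\|w\|_1}{\sqrt s}\le5\sqrt{\frac{\log\rho}{c_1}} .$$
By (A.1), $\|w^0\|\le3\|Yw^0\|\le3(2+2T)$. Since $Xw\in S$, we have $\lambda v^\perp=(Zw)^\perp$. Applying (c) to each block gives
$$\|v^\perp\|\le\frac{\|Zw\|}\lambda\le\frac{3\sigma}{2\lambda}(6+7T)\le C'\sqrt{d\log\rho},\qquad C'=\frac{310}{\sqrt{c_1}} .$$

*The component in $S$.* Take $u=v^\parallel$. By (2.3) and (A.3),
$$\|u\|^2=\langle v,Yb(u)\rangle+\langle v,u-Yb(u)\rangle\le\big(2\sqrt d+\varepsilon\sigma\|v\|\big)\|u\| .$$
It follows that
$$\|v^\parallel\|\le2\sqrt d+\varepsilon\|v^\parallel\|+\varepsilon\|v^\perp\|\le2\sqrt d+\tfrac13\|v^\parallel\|+\tfrac13C'\sqrt d .$$
Thus $\|v^\parallel\|\le C'\sqrt d$, and (A.2) holds with $C=2C'$. ∎

### A.3. The path of certificates

**Lemma A.3.** *If $0<\lambda<\mu$, then $\|v_\lambda-v_\mu\|^2\le\|v_\lambda\|^2-\|v_\mu\|^2$.*

*Proof.* Let $h=v_\lambda-v_\mu$. By (2.3), $\langle Y\beta_\lambda,h\rangle\ge0\ge\langle Y\beta_\mu,h\rangle$. Since $Y\beta_\lambda-Y\beta_\mu=(\mu-\lambda)v_\mu-\lambda h$, we obtain
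$$(\mu-\lambda)\langle v_\mu,h\rangle\ge\lambda\|h\|^2\ge0 .$$
Therefore $\|v_\lambda\|^2=\|v_\mu+h\|^2\ge\|v_\mu\|^2+\|h\|^2$. ∎

### A.4. A point from another subspace

Let $Q$ act on $S$ and on $S^\perp$ by two independent, uniformly distributed orthogonal maps, drawn independently of the data.

**Lemma A.4.** *If $v$ is a fixed vector obeying the bounds (A.2) and $j\notin I$, then*
$$\mathbb P\big(|\langle y_j,Qv\rangle|>1/4\big)\le3N^{-4}.$$

*Proof.* Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. The odd moments of $\xi_1$ vanish. For the even ones, polar coordinates and Jensen's inequality give $\mathbb Eg_1^{2p}=\mathbb E\|g\|^{2p}\,\mathbb E\xi_1^{2p}\ge k^p\,\mathbb E\xi_1^{2p}$. Consequently, for every $u\in\mathbb R^k$,
$$\mathbb Ee^{\langle u,\xi\rangle}\le\mathbb Ee^{\langle u,g\rangle/\sqrt k}=e^{\|u\|^2/(2k)} .\tag{A.4}$$

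Set $\eta=20\log N$ and write
$$\langle y_j,Qv\rangle=\langle z_j,Qv\rangle+\langle x_j,Qv^\perp\rangle+\langle x_j,Qv^\parallel\rangle .$$
Integrating first over $z_j$, and then over $Qv^\perp$ by (A.4), gives
$$\mathbb Ee^{\eta\langle y_j,Qv\rangle}\le\exp\Big(\frac{\eta^2\sigma^2\|v\|^2}{2n}+\frac{\eta^2\|v\|^2}{2(n-d)}\Big)\,\mathbb Ee^{\eta\langle x_j,Qv^\parallel\rangle} .$$
For $c_0$ small we have $d\le n/4$, and the exponent in the first factor is at most
$$\eta^2\|v\|^2/n\le400C^2c_0\log N\le\log N .$$

For the second factor, let $S'$ be the subspace of $x_j$ and $d'$ its dimension. Let $M=U^TU'$ for orthonormal bases $U,U'$ of $S,S'$, and put $a=\eta\|v^\parallel\|/\sqrt{dd'}$. For $\kappa_0$ small,
$$a^2\|M\|_F^2\le\eta^2C^2\operatorname{aff}(S,S')^2\le400C^2\kappa_0^2\le\tfrac12 .$$
Apply (A.4) to $x_j$ and then to $Qv^\parallel$. With $g,g'$ independent standard Gaussian vectors and $\nu_k$ the singular values of $M$, this gives
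$$\mathbb Ee^{\eta\langle x_j,Qv^\parallel\rangle}\le\mathbb Ee^{a\,g^TMg'}=\prod_k(1-a^2\nu_k^2)^{-1/2}\le\big(1-a^2\|M\|_F^2\big)^{-1/2}\le\sqrt2 .$$
By symmetry and Markov's inequality, the probability in question is at most $2\sqrt2\,Ne^{-\eta/4}\le3N^{-4}$. ∎

### A.5. Proof of Theorem 3.1

Let $\mathcal F$ be the event that $|\langle y_j,v_\lambda\rangle|>1/2$ for some $j\notin I$ and some admissible $\lambda$. Let $\mathcal F_Q$ be the same event with $Qv_\lambda$ in place of $v_\lambda$. Replacing $(x_k,z_k)$ by $(Qx_k,Qz_k)$ for all $k\in I$ preserves the law of the data, does not affect whether $\mathcal E$ holds, and turns $v_\lambda$ into $Qv_\lambda$. Hence
$$\mathbb P(\mathcal E\cap\mathcal F)=\mathbb P(\mathcal E\cap\mathcal F_Q).$$

Condition on $(x_k,z_k)_{k\in I}$. We may assume that these vectors satisfy their part of (a)–(c), since otherwise $\mathcal E$ fails. The certificates are now fixed, and those with admissible $\lambda$ obey (A.2). Group the latter by the integer part of $64\|v_\lambda\|^2$, and form a set $V$ by picking one from each nonempty group. For $\rho^\star$ large,
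$$|V|\le64C^2d\log\rho+1\le\rho d\le N .$$
By Lemma A.3, every $v_\lambda$ with admissible $\lambda$ lies within distance $1/8$ of a point of $V$.

The conditioning does not change the joint law of $Q$ and $(y_j)_{j\notin I}$. By Lemma A.4, except with probability $3/N^2$, we have $|\langle y_j,Qv\rangle|\le1/4$ for all $v\in V$ and $j\notin I$. If $\mathcal E$ also holds, then for all admissible $\lambda$ and all $j\notin I$,
$$|\langle y_j,Qv_\lambda\rangle|\le\tfrac14+\tfrac18\|y_j\|\le\tfrac12 .$$
Thus $\mathbb P(\mathcal E\cap\mathcal F)\le3/N^2$, and $\mathcal E\setminus\mathcal F$ has probability at least (3.1).

On $\mathcal E\setminus\mathcal F$, condition (2.4) holds for every admissible $\lambda$. Lemma A.2 gives $0<t\le3\sqrt d$. Since $0.707/3>1/5$, any positive penalty $f(t)\ge0.707\sigma/t$ is admissible. ∎

### A.6. Proof of Theorem 3.2

We work on $\mathcal E\setminus\mathcal F$. Let $\beta^\star$ solve (2.1), let $\lambda=f(t)$, and put $r=y_i-Y\hat\beta$. The optimality conditions of (2.2) give $\langle r,Y\hat\beta\rangle\ge0$ and $|\langle r,y_j\rangle|\le\lambda$ for all $j\ne i$. Hence
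$$\|r\|^2\le\langle r,y_i\rangle=\langle r,Y\beta^\star\rangle+\langle r,y_i-Y\beta^\star\rangle\le\lambda t+2\sigma\|r\| .$$
Since $\lambda t\le\alpha_0$ and $\sigma<\delta/5$,
$$\|r\|\le\sqrt{\alpha_0}+2\sigma=1-2\delta+2\sigma<1-\delta-\tfrac32\sigma .$$
Now $r=Yw$ for $w=e_i-\hat\beta$. This vector has norm at least one and, by Theorem 3.1, is supported on $I$. By (A.1), it must have more than $s$ nonzero entries. So $\hat\beta$ has at least $s$ nonzero entries, all of which are true discoveries. ∎

### A.7. The normalized model

Suppose that the procedure is run on the unit vectors $\omega_jy_j$, where $\omega_j=1/\|y_j\|$. Apply Lemma A.1 to the original data with $\delta/2$ in place of $\delta$, which only changes the constants. Then $|\,\|y_j\|-1|\le\delta/4$ for all $j$. Because
$$\frac{1+\delta/2}{1-\delta/4}\le1+\delta,\qquad\frac{1-\delta/2}{1+\delta/4}\ge1-\delta,$$
the vectors $\omega_jx_j$ and $\omega_jz_j$ satisfy (a)–(c).

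The deterministic arguments of Sections A.2, A.3 and A.6 use only these bounds and the fact that $x_j\in S$ for $j\in I$. They therefore apply to the normalized data. Normalization commutes with $Q$, so Section A.5 gives $|\langle y_j,v_\lambda\rangle|\le1/2$ for the original vectors $y_j$, $j\notin I$, and the certificates of the normalized cluster. As $\omega_j<2$, condition (2.4) holds for the normalized columns, and both theorems follow. ∎
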